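# The Subdifferential of a Supremum of Directionally Convex Functions: The Optimal Estimate by Active Limit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Hantoute and López compactified the index set in order to express the subdifferential of a supremum of convex functions through the exact subdifferentials of the active limit functions. We determine what remains of this formula for real-valued, locally uniformly bounded and locally equi-Lipschitz families on $\mathbb R^N$ that are convex only along a cone $\Lambda$ of directions. An upper estimate holds in which the subgradient inequality is tested only along $\Lambda$. If $\Lambda$ spans $\mathbb R^N$, this estimate is attained for every prescribed compact, locally equi-Lipschitz family of active functions. When the active functions are convex, we describe all possible subdifferentials of the supremum and realize each of them with a convex supremum. Among the classes of subsolutions of constant-coefficient, pure second-order degenerate elliptic operators, only the convex class satisfies the original formula. On matrices with at least two rows and two columns, its Clarke version holds for polyconvex data and fails for Morrey quasiconvex data. For convex active functions, quasiconvexity gives no better estimate than rank-one convexity.

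**Keywords** Supremum function · Subdifferentials · Stone–Čech compactification · Directional convexity · Morrey quasiconvexity · Fritz–John conditions

**Mathematics Subject Classification (2020)** 49J52 · 26B25 · 49J45 · 90C34

## 1 Introduction

Let $f:=\sup_{t\in T}f_t$. For continuous convex functions depending continuously on an index in a compact set, Valadier's formula [16] recovers $\partial f(x)$ from the subdifferentials at $x$ of the active functions. Correa, Hantoute and López [7] removed the assumptions on $T$. They passed to its Stone–Čech compactification $\widehat T$ and replaced the data by their upper limits $\hat f_\gamma$, $\gamma\in\widehat T$. For real-valued convex functions on $\mathbb R^N$ with finite supremum, their result [7, Theorem 1 and Corollary 4] reads

$$
\partial f(x)=\operatorname{co}\Big\{\bigcup\nolimits_{\gamma\in\widehat T(x)}\partial \hat f_\gamma(x)\Big\},
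\qquad \widehat T(x):=\{\gamma\in\widehat T:\ \hat f_\gamma(x)=f(x)\}.
\tag{1}
$$

For later developments in the convex setting, see [4, 8]. A nonconvex version is given in [7, Proposition 3] under the condition $f^{**}=\sup_t f_t^{**}$, which reduces the problem to the convex case.

The construction in [7] relies on the stability of convexity under suprema and limits. Several weaker notions share this stability, among them separate convexity, biconvexity, rank-one convexity and quasiconvexity in the sense of Morrey [9, 13]. At first order, such functions often behave like convex ones [1, 12]. This suggests two questions. Does (1) survive for any of these notions? If it does not, what exactly do the active limit functions say about the subdifferential of $f$?

The nonconvex results known to us are of two kinds. The estimates of Clarke [6, Theorem 2.8.2], Mordukhovich and Nghia [14] and Pérez-Aros [15] cover very general data, but use subgradients at nearby points and at nearby or almost active indices. Formulas at the nominal point require a hypothesis that is uniform in the index, such as joint upper semicontinuity of the subdifferentials [5, Theorem 2.1] or subsmoothness of the family [17]. Neither kind answers the two questions.

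We work with real-valued families on $\mathbb R^N$ that are uniformly bounded and equi-Lipschitz on each ball. If the data are convex along the directions of a closed symmetric cone $\Lambda$, a short argument of Clarke's type gives, for the Clarke subdifferential,

$$
\partial_C f(x)\subset\operatorname{co}\Big\{\bigcup\nolimits_{\gamma\in\widehat T(x)}\partial(\hat f_\gamma+\mathrm I_{x+\Lambda})(x)\Big\}.
\tag{2}
$$

This estimate looks wasteful. For biconvex data, for example, it replaces each subdifferential by the product of the two partial subdifferentials.

Our main result, Theorem 1, is the matching lower bound. Let $\Lambda$ span $\mathbb R^N$, and prescribe any compact, locally equi-Lipschitz family of $\Lambda$-convex functions vanishing at $x$. Then one can add inactive $\Lambda$-convex functions so that equality holds in (2). If the prescribed functions are convex, the supremum can be made convex as well. Every function occurring in (1) is then convex, and so changing the notion of subdifferential among the usual ones cannot repair the formula.

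The construction works in every class defined by inequalities $\operatorname{tr}(Q\nabla^2u)\ge0$ with constant positive semidefinite matrices $Q$. Among these classes, (1) characterizes the convex functions (Corollary 4).

Quasiconvexity is defined by an integral inequality, and we reach it through the heat flow, in the way used by Bruno and Pasqualotto [2, Lemma 3]. The closest earlier work to this part is the solution of Bouchitté's vanishing mass conjecture by Gennaioli and Rindler [10]. They use the heat flow to prove an inequality, along concentrating sequences, for convex positively homogeneous functions that are nonnegative on the wave cone. Theorem 2 can be regarded as a dual form of that phenomenon, although its proof does not use their result. For quasiconvex data we prove optimality when the active functions are convex. We do not prove it for arbitrary quasiconvex active functions.

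Section 2 fixes the notation, and Section 3 contains (2) and an explicit planar example. Theorem 1 and its corollaries are proved in Section 4. Section 5 treats quasiconvex and polyconvex data. In Section 6 we derive a Fritz–John condition and show that it is optimal for spanning cones and convex objectives.

## 2 Notation

The space $\mathbb R^N$ carries the Euclidean norm $|\cdot|$. Its origin is $\theta$ and its closed unit ball is $\mathbb B$. We write $\operatorname{co}K$, $\operatorname{ext}K$, $\sigma_K$ and $\mathrm I_K$ for the convex hull, the set of extreme points, the support function and the indicator function of $K$. The set $\mathbb N$ contains $0$.

For a locally Lipschitz function $g:\mathbb R^N\to\mathbb R$, the *Fenchel*, *Fréchet* and *Clarke subdifferentials* satisfy

$$
\partial g(x)\subset\partial_F g(x)\subset\partial_C g(x),
$$

with equalities when $g$ is convex. We use the following facts from [6, Chapter 2]. The compact set $\partial_C g(x)$ is the convex hull of the limits of the gradients $\nabla g(x_j)$ along sequences $x_j\to x$ of differentiability points. Its support function is

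$$
g^\circ(x;d):=\limsup_{y\to x,\ s\downarrow0}\frac{g(y+sd)-g(y)}{s}.
$$

Moreover, $\partial_C(g+h)(x)\subset\partial_Cg(x)+\partial_Ch(x)$ and $\partial_C\max\{g,h\}(x)\subset\operatorname{co}\{\partial_Cg(x)\cup\partial_Ch(x)\}$.

A *cone of directions* is a nonempty closed set $\Lambda\subset\mathbb R^N$ with $\mathbb R\Lambda=\Lambda$. A function $g$ is *$\Lambda$-convex* if $s\mapsto g(z+sd)$ is convex for all $z\in\mathbb R^N$ and $d\in\Lambda$. The union of the coordinate axes gives separate convexity, the union of two complementary subspaces gives biconvexity, and the cone of matrices of rank at most one gives rank-one convexity.

We define the *$\Lambda$-subdifferential* of $g$ at $x$ by

$$
\partial^\Lambda g(x):=\partial(g+\mathrm I_{x+\Lambda})(x)=\{\xi:\ g(x+d)\ge g(x)+\langle\xi,d\rangle\ \text{ for all } d\in\Lambda\},
$$

and the *$\Lambda$-hull* of a nonempty compact set $K$ by

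$$
K^\Lambda:=\{\xi:\ \langle\xi,d\rangle\le\sigma_K(d)\ \text{ for all } d\in\Lambda\}.
$$

## 3 Preliminary Results

Throughout, $T$ is a nonempty completely regular Hausdorff space, and sequences are indexed by $\mathbb N$ with the discrete topology. We consider families $f_t:\mathbb R^N\to\mathbb R$, $t\in T$, with supremum $f$, under the following hypothesis.

**(H)** On each ball, the functions $f_t$ are uniformly bounded and have a common Lipschitz constant.

As in [7], we regard $T$ as a dense subset of $\widehat T$ and put

$$
\hat f_\gamma(z):=\limsup_{t\to\gamma,\ t\in T}f_t(z)=\inf_{U}\ \sup_{t\in U\cap T}f_t(z),\qquad\gamma\in\widehat T,
$$

where $U$ runs over the open neighborhoods of $\gamma$. The functions $\hat f_\gamma$ with $\gamma\in\widehat T(x)$ are the *active limit functions* at $x$.

We call the family *compact-continuous* if $T$ is compact and metrizable and every mapping $t\mapsto f_t(z)$ is continuous. In that case $\widehat T=T$ and $\hat f_t=f_t$.

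**Lemma 1** *Let the $f_t$ be $\Lambda$-convex and satisfy* (H). *Then the $\hat f_\gamma$ are $\Lambda$-convex and satisfy* (H). *For each $z$, the mapping $\gamma\mapsto\hat f_\gamma(z)$ is upper semicontinuous and its maximum is $f(z)$.*

*Proof* Common bounds, common Lipschitz constants and convexity inequalities pass to upper limits. If $\hat f_\gamma(z)<\alpha$, then $\sup_{t\in U\cap T}f_t(z)<\alpha$ for some open $U\ni\gamma$, and so $\hat f_{\gamma'}(z)<\alpha$ for all $\gamma'\in U$. This proves upper semicontinuity. The maximum over the compact set $\widehat T$ is therefore attained. It equals $f(z)$ because $f_t\le\hat f_t$ and $\hat f_\gamma\le f$. □

**Lemma 2** *If $g$ is locally Lipschitz and $\Lambda$-convex, then $\partial^\Lambda g(x)=(\partial_Cg(x))^\Lambda$.*

*Proof* Fix $d\in\Lambda$. Difference quotients in the direction $d$ are nondecreasing in the step and continuous in the base point. Hence $g^\circ(x;d)\le(g(x+sd)-g(x))/s$ for every $s>0$, and so

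$$
g^\circ(x;d)=\inf_{s>0}\frac{g(x+sd)-g(x)}{s}.
$$

The conclusion follows because $\Lambda$ is a cone. □

The next proof adapts the limiting gradient argument of [5].

**Proposition 1** *Let the $f_t$ be $\Lambda$-convex and satisfy* (H). *Then, for every $x\in\mathbb R^N$,*

$$
\operatorname{ext}\partial_Cf(x)\subset\bigcup\nolimits_{\gamma\in\widehat T(x)}\partial^\Lambda\hat f_\gamma(x).
\tag{3}
$$

*In particular,* (2) *holds.*

*Proof* An extreme point $\xi$ of $\partial_Cf(x)$ has the form $\xi=\lim_j\nabla f(x_j)$ with $x_j\to x$. By Lemma 1 we can choose $\gamma_j\in\widehat T(x_j)$. For $d\in\Lambda$ and $s>0$, convexity along $d$ and the inequality $\hat f_{\gamma_j}\le f$ give

$$
\hat f_{\gamma_j}(x_j+d)-f(x_j)\ \ge\ \frac{\hat f_{\gamma_j}(x_j)-\hat f_{\gamma_j}(x_j-sd)}{s}\ \ge\ \frac{f(x_j)-f(x_j-sd)}{s}.
$$

Letting $s\downarrow0$, we obtain $\hat f_{\gamma_j}(x_j+d)\ge f(x_j)+\langle\nabla f(x_j),d\rangle$.

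Let $\gamma$ be a cluster point of $(\gamma_j)_j$. Upper semicontinuity and (H) yield

$$
\hat f_\gamma(x+d)\ \ge\ \liminf_j\hat f_{\gamma_j}(x+d)\ \ge\ f(x)+\langle\xi,d\rangle\quad\text{for all }d\in\Lambda.
$$

The choice $d=\theta$ shows that $\gamma\in\widehat T(x)$, and then $\xi\in\partial^\Lambda\hat f_\gamma(x)$. Finally, $\partial_Cf(x)$ is the convex hull of its extreme points. □

For $\Lambda=\mathbb R^N$ we recover the nontrivial inclusion in (1), under (H). Nothing is lost either when the active limit functions are differentiable at the nominal point.

**Corollary 1** *In Proposition 1, assume that $\Lambda$ spans $\mathbb R^N$ and that every active limit function is differentiable at $x$. Then*

$$
\partial_Ff(x)=\partial_Cf(x)=\operatorname{co}\{\nabla\hat f_\gamma(x):\ \gamma\in\widehat T(x)\}.
$$

*Proof* Since $\Lambda$ is symmetric and spanning, any element of $\partial^\Lambda\hat f_\gamma(x)$ equals $\nabla\hat f_\gamma(x)$ when $\gamma\in\widehat T(x)$. This gradient belongs to the convex set $\partial_Ff(x)$, because $\hat f_\gamma\le f$ with equality at $x$. Now apply (2). □

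Without differentiability, (1) already fails for a semialgebraic family in the plane.

**Example 1** Let $g(z):=|z_1+z_2|$, and consider Burkholder's function (see [3])

$$
b(z):=\begin{cases}1+z_1z_2&\text{if }z\in[-1,1]^2,\\ |z_1+z_2|&\text{otherwise.}\end{cases}
$$

This function is continuous and $0\le b-g\le1$. For $|z_2|\le1$, the function $b(\cdot,z_2)$ has the successive slopes $-1,z_2,1$, and for $|z_2|>1$ it equals $g(\cdot,z_2)$. By symmetry, $b$ is convex and $1$-Lipschitz in each variable. Put $f_0:=g$ and

$$
f_t(z):=|t|\,b\Big(\frac{z_1-2t}{|t|},\frac{z_2+2t}{|t|}\Big),\qquad0<|t|\le1.
$$

Since $0\le f_t-g\le|t|$, this is a compact-continuous family of separately convex functions, and it satisfies (H).

Each $f_t$ coincides with $g$ near $\theta$. Hence, for all three subdifferentials, the right-hand side of (1) at $\theta$ is the segment with endpoints $\pm(1,1)$. On the other hand, for $|z_1|\le2$ the index $t=z_1/2$ gives

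$$
f(z)\ge f_t(z_1,-z_1)-|z_1+z_2|=\tfrac12|z_1|-g(z).
$$

Together with $f\ge g$, this yields $f(z)\ge\frac13|z_1+z_2|+\frac16|z_1|$ near $\theta$. So $\partial_Ff(\theta)$ is a neighborhood of $\theta$.

## 4 Gluing Approach

We prove the optimality of (3) in classes that may be much smaller than the class of $\Lambda$-convex functions. This generality is needed for quasiconvexity.

Let $\mathcal Q$ be a nonempty compact set of symmetric positive semidefinite $N\times N$ matrices of trace one. A continuous function $u$ on an open set is *$\mathcal Q$-subharmonic* if

$$
\Delta_Qu:=\sum_{i,j}Q_{ij}\,\partial_i\partial_ju\ \ge\ 0\quad\text{in the sense of distributions, for all }Q\in\mathcal Q.
$$

These classes correspond to the convex cone subequations of Harvey and Lawson [11]. With $\mathcal Q$ we associate the cone of directions

$$
\Lambda(\mathcal Q):=\{\theta\}\cup\{sd:\ s\in\mathbb R,\ |d|=1,\ d\otimes d\in\mathcal Q\},
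$$

where $d\otimes d$ is the operator $z\mapsto\langle d,z\rangle d$.

**Lemma 3**

(i) *Being $\mathcal Q$-subharmonic is a local property, which convex functions have. It is preserved by sums, mollification, locally uniform limits and finite maxima.*

(ii) *Every $\mathcal Q$-subharmonic function on $\mathbb R^N$ is $\Lambda(\mathcal Q)$-convex.*

(iii) *For a cone of directions $\Lambda\ne\{\theta\}$, let $\mathcal Q_\Lambda:=\{d\otimes d:\ d\in\Lambda,\ |d|=1\}$. Then $\Lambda(\mathcal Q_\Lambda)=\Lambda$, and the $\mathcal Q_\Lambda$-subharmonic functions on $\mathbb R^N$ are exactly the continuous $\Lambda$-convex functions.*

*Proof* In (i), only the statement about maxima needs an argument. For smooth $u,v$, the Hessian of $j^{-1}\log(e^{ju}+e^{jv})$ is, at each point, a convex combination of $\nabla^2u$ and $\nabla^2v$ plus a positive semidefinite matrix. These functions tend uniformly to $\max\{u,v\}$ as $j\to\infty$. The general case follows by mollification.

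For smooth functions, (ii) and (iii) hold because $\Delta_{d\otimes d}$ is the second derivative along $d$. They extend to continuous functions by mollification. □

A *$\mathcal Q$-family at $x$* is a nonempty set $\mathcal G$ of $\mathcal Q$-subharmonic functions on $\mathbb R^N$ that vanish at $x$, such that $\mathcal G$ is equi-Lipschitz on each ball and closed under locally uniform convergence. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact and metrizable for this convergence.

**Theorem 1** *Let $\Lambda=\Lambda(\mathcal Q)$, let $\mathcal G$ be a $\mathcal Q$-family at $x$, and put $G:=\sup_{g\in\mathcal G}g$. For a compact convex set $M\supset\partial_CG(x)$, the following assertions are equivalent.*

(i) $\operatorname{ext}M\subset\bigcup_{g\in\mathcal G}\partial^\Lambda g(x)$.

(ii) *There is a family of $\Lambda$-convex functions satisfying* (H) *whose set of active limit functions at $x$ is $\mathcal G$, and whose supremum satisfies $\partial_Cf(x)=M$.*

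(iii) *There is a compact-continuous family of $\mathcal Q$-subharmonic functions satisfying* (H) *whose set of active functions at $x$ is $\mathcal G$, and whose supremum satisfies*

$$
\partial f(x)=\partial_Ff(x)=\partial_Cf(x)=M.
$$

*If $G$ is convex, the supremum in* (iii) *can be taken convex.*

*Remark 1* If $G$ is convex, the hypothesis $M\supset\partial G(x)$ is itself a consequence of (ii), since $G\le f$ with equality at $x$. In that case Theorem 1 lists all the subdifferentials that are compatible with $\mathcal G$.

The proof rests on a gluing lemma. It replaces a function $g$ by another function $h$ on a small annulus, assuming that $h\le g$ along $\Lambda$. The transition is slow on a logarithmic scale. Away from $\Lambda$, the resulting error is absorbed by the curvature of a small multiple of the norm. Near $\Lambda$ this curvature is not available, and there the transition is hidden under a maximum.

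Given $L>0$, we call $(g,h)$ an *$L$-pair* if $g$ and $h$ are $\mathcal Q$-subharmonic on $\mathbb R^N$, $g(\theta)=h(\theta)=0$, the difference $h-g$ is $L$-Lipschitz on $\mathbb B$, and $h\le g$ on $\Lambda(\mathcal Q)$.

**Lemma 4** *Given $\mathcal Q$ and $L>0$, there is a convex function $\Omega:\mathbb R^N\to\mathbb R$ with*

$$
\Omega(\theta)=0,\qquad\partial\Omega(\theta)=\{\theta\},\qquad\Omega(z)>0\ \text{ for }z\ne\theta,
$$

*and for every $L$-pair there are functions $F_k=F_k[g,h]$, $k\in\mathbb N$, with the following properties.*

(a) *Each $F_k$ is $\mathcal Q$-subharmonic on $\mathbb R^N$.*

(b) *$F_k(\theta)<0$ for all $k$, and $\sup_kF_k=\max\{g+2\Omega,\ h+\Omega\}$.*

(c) *$F_k\to g$ uniformly on each ball, and uniformly with respect to the pair.*

(d) *For fixed $k$ and $z$, the value $F_k(z)$ is a continuous function of $(g(z),h(z))$. If $g$ and $h$ are $C$-Lipschitz on $R\mathbb B$, where $R\ge1$, then $F_k$ has a Lipschitz constant on $R\mathbb B$ that depends only on $C$ and $L$.*

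*Proof* Write $\Lambda=\Lambda(\mathcal Q)$.

*Step 1: the construction.* For $j\in\mathbb N$ put $\delta_j:=2^{-j-3}/L$ and

$$
\kappa_j:=\min\{1-\langle Qe,e\rangle:\ Q\in\mathcal Q,\ |e|=1,\ \operatorname{dist}(e,\Lambda)\ge\delta_j\},
$$

with $\kappa_j:=1$ if there is no such $e$. Since $Q$ is positive semidefinite with trace one, we have $\langle Qe,e\rangle\le1$. Equality forces $Q=e\otimes e$, and hence $e\in\Lambda$. By compactness, $\kappa_j>0$.

Fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $c$ be an upper bound for $|\chi'|$ and $|\chi''|$. Define

$$
\ell_j:=\max\{1,\ 2^{j+2}cL/\kappa_j\},\qquad r_0:=1,\qquad r_{j+1}:=r_j\exp(-\ell_j).
\tag{4}
$$

Let $\omega:[0,\infty)\to[0,\infty)$ be the continuous function with $\omega(0)=0$ that has slope $2^{-j}$ on $[r_{j+1},r_j]$ and slope $1$ on $[1,\infty)$. It is convex and increasing, and $\omega(r)\le2^{-j}r$ for $r\le r_j$. Thus $\Omega:=\omega(|\cdot|)$ has the stated properties. Since $r_{j+2}\le r_{j+1}/2$, we also have

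$$
\omega(r)\ge2^{-j-1}(r-r_{j+2})\ge2^{-j-2}r\qquad\text{for }r\in[r_{j+1},r_j].
\tag{5}
$$

Let $a_j$ be the affine function that agrees with $\omega$ on $[r_{j+1},r_j]$, and let $a_{-1}:=a_0$. Put

$$
\omega_k:=\max\{a_{k-1},a_k,a_{k+1}\}.
$$

The function $\omega_k$ is convex, increasing and $1$-Lipschitz, and $\omega_k\le\omega$. Since $-2^{-j}\le a_j(0)<0$,

$$
\omega_k(0)<0\qquad\text{and}\qquad-2^{-k}\le\omega_k(r)\le2^{1-k}r\quad\text{for }r\ge0.
\tag{6}
$$

Next, set $\chi_j(r):=\chi\big(\ell_j^{-1}\log(r/r_{j+1})\big)$ for $j\in\mathbb N$, with $\chi_j(0):=0$, and let $\chi_{-1}:=0$. Then, for $j\in\mathbb N$,

$$
|\chi_j'(r)|\le\frac{c}{\ell_jr},\qquad|\chi_j''(r)|\le\frac{2c}{\ell_jr^2}.
\tag{7}
$$

The function $\varphi_k:=\chi_{k+1}-\chi_{k-1}$ takes values in $[0,1]$. For $k\ge1$, it equals $1$ on $[r_{k+1},r_k]$ and vanishes outside $(r_{k+2},r_{k-1})$. The function $\varphi_0$ equals $1$ on $[r_1,\infty)$ and vanishes on $[0,r_2]$.

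For an $L$-pair $(g,h)$, put $w:=h-g$ and define $F_k:=\max\{U_k,V_k\}$, where

$$
U_k(z):=g(z)+2\omega_k(|z|),\qquad V_k(z):=g(z)+\varphi_k(|z|)\,w(z)+\omega_k(|z|).
$$

*Step 2: proof of* (a). The function $U_k$ is $\mathcal Q$-subharmonic everywhere. By Lemma 3(i), it suffices to examine $F_k$ near an arbitrary point $z_0$.

Suppose first that $z_0$ lies in none of the open annuli

$$
A_j:=\{z:\ r_{j+1}<|z|<r_j\},\qquad j\in\{k-1,k+1\}\cap\mathbb N.
$$

Then $\varphi_k(|\cdot|)$ is identically $0$ or identically $1$ near $z_0$. So $V_k$ equals $g+\omega_k(|\cdot|)$ or $h+\omega_k(|\cdot|)$ there, and $F_k$ is $\mathcal Q$-subharmonic near $z_0$. The same conclusion holds if $U_k(z_0)>V_k(z_0)$, since then $F_k=U_k$ near $z_0$.

It remains to treat a point $z_0$ in one of these annuli $A_j$ with $V_k(z_0)\ge U_k(z_0)$. On $(r_{j+1},r_j)$ we have $\omega_k=\omega=a_j$, and $\varphi_k$ equals $\chi_j$ or $1-\chi_j$. By (5),

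$$
\varphi_k(|z_0|)\,w(z_0)\ge\omega(|z_0|)\ge2^{-j-2}|z_0|>0,
$$

and therefore $w(z_0)\ge2^{-j-2}|z_0|$.

Let $d$ be a point of $\Lambda$ nearest to $z_0$. It is the orthogonal projection of $z_0$ onto $\mathbb Rd$, so $|d|\le|z_0|<1$. Since $w(d)\le0$, we get $w(z_0)\le L\operatorname{dist}(z_0,\Lambda)$. Hence $\operatorname{dist}(z_0/|z_0|,\Lambda)\ge2\delta_j$, and $z_0$ belongs to the open set

$$
W:=\{z\in A_j:\ \operatorname{dist}(z/|z|,\Lambda)>\delta_j\}.
$$

We show that $V_k$ is $\mathcal Q$-subharmonic on $W$. Write $r=|z|$, $e=z/r$ and $\psi=\varphi_k(|\cdot|)$. For $Q\in\mathcal Q$, the product rule gives the following identity of distributions on $W$:

$$
\Delta_QV_k=\big[(1-\psi)\Delta_Qg+\psi\Delta_Qh\big]+\big[2\langle Q\nabla\psi,\nabla w\rangle+w\Delta_Q\psi\big]+2^{-j}\,\frac{1-\langle Qe,e\rangle}{r}.
$$

The first bracket is a nonnegative distribution, and the last term is at least $2^{-j}\kappa_j/r$.

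The eigenvalues of $\nabla^2\psi$ are $\varphi_k''(r)$ and $\varphi_k'(r)/r$. Hence (7) gives

$$
|\nabla\psi|\le\frac{c}{\ell_jr},\qquad|\Delta_Q\psi|\le\frac{2c}{\ell_jr^2}.
$$

Also $|w|\le Lr$, and $|\nabla w|\le L$ almost everywhere on $\mathbb B$. The second bracket is thus a function whose absolute value is at most $4cL/(\ell_jr)$. By (4), this does not exceed $2^{-j}\kappa_j/r$. So $\Delta_QV_k\ge0$ on $W$, and Lemma 3(i) shows that $F_k$ is $\mathcal Q$-subharmonic on $W$. This proves (a).

*Step 3: proof of* (b)–(d). For $k\ge1$, the bounds (6) and the location of the support of $\varphi_k$ give

$$
|F_k(z)-g(z)|\le2^{2-k}(1+|z|)+Lr_{k-1},
$$

which proves (c).

Next, $F_k(\theta)=\omega_k(0)<0$. Since $\omega_k\le\omega$, $\omega\ge0$ and $\varphi_k(|\cdot|)w\le\max\{w,0\}$, we have

$$
F_k\le\max\{g+2\Omega,\ h+\Omega\}.
$$

Equality holds at $z$ if $r_{k+1}\le|z|\le r_k$, and also if $k=0$ and $|z|\ge r_1$. These cases cover every $z\neq\theta$. At $\theta$ we have $\sup_kF_k(\theta)=0$ by (6). This proves (b).

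The first assertion of (d) is clear from the definition. By (7), the gradient of $\varphi_k(|\cdot|)w$ is bounded by $(1+c)L$ almost everywhere on $\mathbb B$. Outside $\mathbb B$, this function equals $w$ if $k=0$ and vanishes if $k\ge1$. As $\omega_k$ is $1$-Lipschitz, the second assertion follows. □

*Proof (of Theorem 1)* Assertion (iii) implies (ii) by Lemma 3(ii), and (ii) implies (i) by Proposition 1.

Assume (i). After a translation, $x=\theta$. Consider the set of pairs

$$
P:=\{(g,g):\ g\in\mathcal G\}\ \cup\ \{(g,\langle\xi,\cdot\rangle):\ g\in\mathcal G,\ \xi\in M\cap\partial^\Lambda g(\theta)\}.
$$

The relation $\xi\in\partial^\Lambda g(\theta)$ means that $\langle\xi,\cdot\rangle\le g$ on $\Lambda$, and it defines a closed subset of $\mathcal G\times M$. Hence $P$ is compact and metrizable for locally uniform convergence, and its elements are $L$-pairs for a common $L$.

Let $T:=P\times(\mathbb N\cup\{\infty\})$, where the second factor is the one-point compactification of $\mathbb N$. Using Lemma 4, define

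$$
f_{(g,h,k)}:=F_k[g,h]\quad(k\in\mathbb N),\qquad f_{(g,h,\infty)}:=g.
$$

By (a), (c) and (d), this is a compact-continuous family of $\mathcal Q$-subharmonic functions satisfying (H). By (b), its set of active functions at $\theta$ is exactly $\mathcal G$.

The vectors $\xi$ occurring in $P$ lie in $M$ and, by (i), include all its extreme points. So (b) gives

$$
f=\max\{G+2\Omega,\ \sigma_M+\Omega\}.
\tag{8}
$$

This function is convex if $G$ is. Since $f\ge\sigma_M$ and $f(\theta)=0$, we have $M\subset\partial f(\theta)$. Since $\partial\Omega(\theta)=\{\theta\}$, the sum and maximum rules give

$$
\partial_Cf(\theta)\subset\operatorname{co}\{\partial_CG(\theta)\cup M\}=M.
$$

This proves (iii). □

**Corollary 2** *Assume that $\Lambda=\Lambda(\mathcal Q)$ spans $\mathbb R^N$, and let $\mathcal G$ be any $\mathcal Q$-family at $x$. Then assertion* (iii) *of Theorem 1 holds with*

$$
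M=\operatorname{co}\Big\{\bigcup\nolimits_{g\in\mathcal G}\partial^\Lambda g(x)\Big\}.
$$

*In other words, equality is attained in* (2).

*Proof* The union is closed, because $\mathcal G$ is compact. It is bounded, because its elements satisfy $\pm\langle\xi,d_i\rangle\le G(x\pm d_i)$ for a basis $d_1,\dots,d_N$ contained in $\Lambda$. So $M$ is compact and satisfies (i). Proposition 1, applied with $T=\mathcal G$, shows that $M\supset\partial_CG(x)$. □

By Lemma 3(iii), Corollary 2 covers the class of $\Lambda$-convex functions for every spanning cone $\Lambda$. When there is a single active function, a sequence suffices.

**Corollary 3** *Let $\Lambda=\Lambda(\mathcal Q)$, let $g$ be locally Lipschitz and $\mathcal Q$-subharmonic on $\mathbb R^N$, and let $M$ be a compact convex set with*

$$
\partial_Cg(x)\subset M\subset(\partial_Cg(x))^\Lambda.
$$

*Then there is a sequence of $\mathcal Q$-subharmonic functions $f_k$ satisfying* (H)*, with $f_k\to g$ locally uniformly and $f_k(x)<f(x)=g(x)$, such that*

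$$
\partial f(x)=\partial_Ff(x)=\partial_Cf(x)=M.
$$

*The only active limit function at $x$ is $g$. If $g$ is convex, so is $f$.*

*Proof* We may assume that $x=\theta$ and $g(\theta)=0$. By Lemma 2, $\sigma_M\le g$ on $\Lambda$, so $(g,\sigma_M)$ is an $L$-pair for some $L$. Take $f_k:=F_k[g,\sigma_M]$. The supremum is given by (8) with $G=g$, and its subdifferentials are computed as before. Finally, $\hat f_k=f_k$ for $k\in\mathbb N$, and $\hat f_\gamma=g$ for $\gamma\in\widehat{\mathbb N}\setminus\mathbb N$. □

*Remark 2* Corollary 3 shows that $\partial^\Lambda$ is, up to closed convex hulls, the smallest object that can appear on the right-hand side of (2). Indeed, suppose that sets $Dg(x)\subset\mathbb R^N$ are assigned in any way to the locally Lipschitz $\mathcal Q$-subharmonic functions, and that

$$
\partial f(x)\subset\overline{\operatorname{co}}\Big\{\bigcup\nolimits_{\gamma\in\widehat T(x)}D\hat f_\gamma(x)\Big\}
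$$

for all sequences in this class satisfying (H). Taking $M=\operatorname{co}(\partial_Cg(x)\cup\{\xi\})$ with $\xi\in\partial^\Lambda g(x)$, we obtain $\partial^\Lambda g(x)\subset\overline{\operatorname{co}}\,Dg(x)$ for every $g$.

For subharmonic functions with $N\ge2$, and for plurisubharmonic functions, $\mathcal Q$ contains no matrix of rank one. Then $\partial^\Lambda g(x)=\mathbb R^N$, and no nontrivial estimate of this form exists.

**Corollary 4** *The following assertions are equivalent.*

(i) *Formula* (1) *holds at $x$ whenever $(f_k)_k$ is a sequence of $\mathcal Q$-subharmonic functions satisfying* (H) *for which $f$ and all active limit functions at $x$ are convex.*

(ii) $\Lambda(\mathcal Q)=\mathbb R^N$.

(iii) *Every $\mathcal Q$-subharmonic function on $\mathbb R^N$ is convex.*

*Proof* Lemma 3(ii) shows that (ii) implies (iii), and (iii) implies (i) by (1).

Suppose that a unit vector $e$ does not belong to $\Lambda=\Lambda(\mathcal Q)$. Put $\delta:=\operatorname{dist}(e,\Lambda)>0$ and $K:=\mathbb B\cap e^\perp$. For every unit vector $d\in\Lambda$,

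$$
\sigma_K(d)=\operatorname{dist}(d,\mathbb Re)=\operatorname{dist}(e,\mathbb Rd)\ge\delta\ge\langle\delta e,d\rangle.
$$

Thus $\delta e\in K^\Lambda\setminus K$. Corollary 3, with $g=\sigma_K$, $x=\theta$ and $M=\operatorname{co}(K\cup\{\delta e\})$, shows that (i) fails. □

## 5 Quasiconvex and Polyconvex Data

In this section $\mathbb R^N=\mathbb R^{m\times n}$ carries the Frobenius norm, and $\Lambda$ is the cone of matrices of rank at most one. A continuous function $v$ is *quasiconvex* if

$$
v(A)\le\int_{(0,1)^n}v(A+D\phi(y))\,dy\qquad\text{for all }A\in\mathbb R^{m\times n},\ \phi\in C_c^\infty((0,1)^n;\mathbb R^m).
$$

It is *polyconvex* if it is a convex function of the minors. For real-valued functions, polyconvexity implies quasiconvexity, which implies $\Lambda$-convexity [9, Theorem 5.3].

To apply Theorem 1, we look for a class of $\mathcal Q$-subharmonic functions that is contained in the quasiconvex class and still has the cone $\Lambda$. Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$, and put

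$$
\mathcal Q_{m,n}:=\Big\{\sum_{i=1}^nB_i\otimes B_i:\ B_i\in\mathbb R^{m\times n},\ \sum_{i=1}^n|B_i|^2=1,\ B_ie_j=B_je_i\ \text{ for all }i,j\Big\}.
$$

This is a compact set of positive semidefinite operators of trace one on $\mathbb R^{m\times n}$. The second assertion below is the heat flow criterion for quasiconvexity; compare [2, Lemma 3].

**Lemma 5** *We have $\Lambda(\mathcal Q_{m,n})=\Lambda$, and every $\mathcal Q_{m,n}$-subharmonic function on $\mathbb R^{m\times n}$ is quasiconvex.*

*Proof* If $A=ab^\top$ with $|a|=|b|=1$, the choice $B_i:=b_iA$ shows that $A\otimes A\in\mathcal Q_{m,n}$.

Conversely, let $|A|=1$ and $A\otimes A=\sum_iB_i\otimes B_i$, with $B_i$ as in the definition. Every matrix orthogonal to $A$ is then orthogonal to all the $B_i$. So $B_i=b_iA$ for a unit vector $b\in\mathbb R^n$. Multiplying the relation $b_iAe_j=b_jAe_i$ by $b_i$ and summing over $i$, we get $Ae_j=b_jAb$. Thus $A=(Ab)b^\top\in\Lambda$.

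Now let $v$ be $\mathcal Q_{m,n}$-subharmonic. Quasiconvexity passes to locally uniform limits, so by mollification we may assume that $v$ is smooth. Fix $A$ and $\phi$. Let $u(s,\cdot)$ solve the heat equation on the torus $\mathbb R^n/\mathbb Z^n$ with initial value $\phi$, and put

$$
E(s):=\int_{(0,1)^n}v(A+Du(s,y))\,dy.
$$

Integration by parts gives

$$
E'(s)=-\int_{(0,1)^n}\sum_{i=1}^n\nabla^2v(A+Du)[\partial_iDu,\partial_iDu]\,dy.
$$

The matrices $B_i:=\partial_iDu$ satisfy $B_ie_j=\partial_i\partial_ju=B_je_i$. Hence, at each point, $\sum_iB_i\otimes B_i$ is a nonnegative multiple of an element of $\mathcal Q_{m,n}$, and so $E'\le0$. Since $Du(s,\cdot)\to0$ uniformly as $s\to\infty$, we conclude that $E(0)\ge v(A)$. □

**Theorem 2** *Let $\mathcal G$ be a nonempty set of convex functions on $\mathbb R^{m\times n}$ that vanish at $x$. Assume that $\mathcal G$ is equi-Lipschitz on each ball and closed under locally uniform convergence. For a compact convex set $M$, the following assertions are equivalent.*

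(i) *$\bigcup_{g\in\mathcal G}\partial g(x)\subset M$ and $\operatorname{ext}M\subset\bigcup_{g\in\mathcal G}(\partial g(x))^\Lambda$.*

(ii) *There is a family of rank-one convex functions satisfying* (H) *whose set of active limit functions at $x$ is $\mathcal G$, and whose supremum satisfies $\partial_Cf(x)=M$.*

(iii) *There is such a family which, in addition, is compact-continuous, consists of quasiconvex functions, and has a convex supremum.*

*If $\mathcal G=\{g\}$ and* (i) *holds, there is also a sequence of quasiconvex functions satisfying* (H) *that converges locally uniformly to $g$, has no active term at $x$, and has a convex supremum with $\partial f(x)=M$.*

*Proof* The set $\mathcal G$ is a $\mathcal Q_{m,n}$-family at $x$. Its supremum $G$ is convex, and $\partial G(x)=\operatorname{co}\{\bigcup_{g\in\mathcal G}\partial g(x)\}$ by (1). So (i) implies (iii) by Theorem 1 and Lemmas 2 and 5. Clearly (iii) implies (ii), and (ii) implies (i) by Remark 1, Proposition 1 and Lemma 2. The last assertion follows from Corollary 3 and Lemma 5. □

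**Example 2** Let $m,n\ge2$ and $g(A)=|A|$, so that $\partial g(\theta)=\mathbb B$. A matrix $\xi$ belongs to $\mathbb B^\Lambda$ exactly when $a^\top\xi b\le|a||b|$ for all $a,b$. Thus $\mathbb B^\Lambda$ is the unit ball of the operator norm.

Theorem 2 provides a sequence of quasiconvex functions whose only active limit function at $\theta$ is the Frobenius norm. Its supremum is convex, and its directional derivative at $\theta$ is the nuclear norm. The right-hand side of (1) must be dilated by the factor $\sqrt{\min\{m,n\}}$ in order to contain the left-hand side.

In general no dilation is enough. For $m=n\ge2$ and $g(A)=|A+A^\top|$, the set $\partial g(\theta)$ consists of symmetric matrices. Since $g(ab^\top)\ge|a||b|$, its $\Lambda$-hull is a neighborhood of $\theta$.

The situation changes at polyconvexity, which implies a uniform semiconvexity estimate.

**Proposition 2** *If the $f_t$ are polyconvex and satisfy* (H)*, then for every $x$*

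$$
\partial_Cf(x)=\operatorname{co}\Big\{\bigcup\nolimits_{\gamma\in\widehat T(x)}\partial_C\hat f_\gamma(x)\Big\}.
$$

*Proof* A real-valued polyconvex function is supported at each point by an affine function of the minors [9, Theorem 5.6]. Hence, for $t\in T$ and $y\in x+\mathbb B$, there is a polynomial $q$, affine in each entry and with $q(\theta)=0$, such that

$$
f_t(y+z)\ge f_t(y)+q(z)\quad\text{for all }z.
$$

By (H), $q\le C$ on $2\mathbb B$, with $C$ independent of $t$ and $y$. Since $q$ is harmonic, its mean over $2\mathbb B$ is zero, and so the mean of $|q|$ is at most $2C$. These polynomials lie in a fixed finite-dimensional space, so their coefficients are uniformly bounded. Therefore $q(z)\ge\langle\nabla q(\theta),z\rangle-\rho|z|^2$ on $2\mathbb B$, with $\rho$ independent of $t$ and $y$.

It follows that each function $f_t+\rho|\cdot-x|^2+\mathrm I_{x+\mathbb B}$ has an affine support at every point of its domain, and is thus convex. The supremum of these functions is continuous at $x$, so (1) holds for them at $x$ by [7, Theorem 2 and Corollary 4]. The added terms change neither $\widehat T(x)$ nor the Clarke subdifferentials at $x$. □

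## 6 An Application to Fritz–John Conditions

Consider the semi-infinite problem

$$
(\mathcal P):\qquad\text{minimize }p(z)\quad\text{subject to}\quad f_t(z)\le0,\ \ t\in T,
$$

where $p:\mathbb R^N\to\mathbb R$ is locally Lipschitz. For a feasible point $\bar x$, let

$$
\mathcal A(\bar x):=\{\hat f_\gamma:\ \gamma\in\widehat T,\ \hat f_\gamma(\bar x)=0\}.
$$

Part (a) below is the counterpart of [7, Theorem 3] for directionally convex constraints. Part (b) shows that, for a spanning cone and a convex objective, no stronger necessary condition can be stated in terms of $p$ and a compact family $\mathcal A(\bar x)$.

**Theorem 3**

(a) *Let the $f_t$ be $\Lambda$-convex and satisfy* (H). *If $\bar x$ is a local solution of $(\mathcal P)$ and $\mathcal G:=\mathcal A(\bar x)$, then*

$$
\theta\in\operatorname{co}\Big\{\partial_Cp(\bar x)\cup\bigcup\nolimits_{g\in\mathcal G}\partial^\Lambda g(\bar x)\Big\}.
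\tag{9}
$$

(b) *Let $\Lambda=\Lambda(\mathcal Q)$ span $\mathbb R^N$, let $p$ be convex, and let $\mathcal G$ be a $\mathcal Q$-family at $\bar x$ satisfying* (9). *Then there is a compact-continuous family of $\mathcal Q$-subharmonic constraints satisfying* (H) *for which $\bar x$ is a global solution of $(\mathcal P)$ and $\mathcal A(\bar x)=\mathcal G$.*

*Proof* (a) If $f(\bar x)<0$, then $\bar x$ is a local minimizer of $p$, and $\theta\in\partial_Cp(\bar x)$. If $f(\bar x)=0$, then $\bar x$ is a local minimizer of $\max\{p-p(\bar x),f\}$. In that case (9) follows from the maximum rule and (2).

(b) Assume that $\bar x=\theta$, and take the family and the set $M$ given by Corollary 2. By (8), every feasible $z\ne\theta$ satisfies $\sigma_M(z)\le-\Omega(z)<0$. By (9), we can write $\theta=\lambda\eta+(1-\lambda)\xi$ with $\lambda\in[0,1]$, $\eta\in\partial p(\theta)$ and $\xi\in M$.

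If $\lambda=0$, then $\sigma_M\ge0$, and $\theta$ is the only feasible point. If $\lambda>0$, then every feasible $z$ satisfies

$$
p(z)-p(\theta)\ge\langle\eta,z\rangle=-\frac{1-\lambda}{\lambda}\langle\xi,z\rangle\ge0.\qquad\square
$$

**Example 3** Let $\Lambda$ be the union of the coordinate axes of $\mathbb R^2$, and let

$$
g(z):=\max\{z_1+z_2,\ 2z_1+2z_2\},\qquad p(z):=-2z_1-z_2.
$$

The set $\partial g(\theta)$ is the segment joining $(1,1)$ to $(2,2)$, and its $\Lambda$-hull is $[1,2]^2$. Corollary 3 gives a sequence of separately convex constraints with $\mathcal A(\theta)=\{g\}$, whose supremum $f$ is convex and satisfies $f(\theta)=0$ and $\partial f(\theta)=[1,2]^2$.

The feasible set is convex. The strong Slater condition holds, because $\theta\notin\partial f(\theta)$ forces $f$ to take negative values. The origin is a global solution, because $(2,1)\in\partial f(\theta)$. Nevertheless,

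$$
\theta\notin\operatorname{co}\big\{\{(-2,-1)\}\cup\partial g(\theta)\big\}.
$$

Thus the Fritz–John and KKT conditions of [7, Theorem 3 and Corollary 5] do not extend to separately convex constraints, even when the objective, the supremum and the active limit function are all convex.
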